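# Sharp Obstacle-Inflation Thresholds for Dimension-Free Horizons in Reach-Avoid-Stay Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a plan must be to realize a reach-avoid-stay (RAS) objective for a stabilizable linear system with convex constraints and centrally symmetric convex obstacles. We fix the conditioning of the task, a constraint margin and the number of obstacles, and suppose that the task remains nominally feasible when the obstacles are inflated by a factor $\gamma>1$. For ellipsoids, there is a sharp threshold at $\gamma=\sqrt2$. Above it, the original obstacles can be passed within a horizon independent of the state dimension, robustly to small disturbances. Below it, every controller can need exponentially many steps in the dimension, even for a single integrator avoiding one ball. For general symmetric convex obstacles, the threshold is $3$. For a single integrator in a polytope with one ellipsoidal obstacle, and suitable constant conditioning and margin, the associated promise problem is PSPACE-complete below $\sqrt2$ and NP-complete above it. These results limit the horizons, certificates and tractable reformulations available to robust model predictive control for temporal logic specifications.

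## 1. Introduction

Model predictive control (MPC) can enforce temporal logic specifications without discretizing the state space. Bahari Kordabad, Nayak, Soudjani and Schmuck [1] use it to realize the RAS objectives produced by context-triggered synthesis [2]. Their controller plans around a convex avoid set, its cost serves as a reachability certificate, and convex duality gives a program whose size is polynomial in the horizon. This leaves open how long the horizon must be. If it has to grow exponentially with the dimension, then the cost of discretization has only been moved elsewhere.

As an illustration, consider a robot in a convex room with one spherical pillar of radius $1$. Suppose that some path to the target, possibly very long, stays at distance at least $\gamma$ from the center of the pillar. We would like to spend this clearance on shortcuts. Two points of the path in orthogonal directions are joined by a segment with clearance at least $\gamma/\sqrt2$. Hence, for $\gamma\ge\sqrt2$, only obtuse pairs can be blocked, and few directions are pairwise obtuse. For $\gamma<\sqrt2$, nearly orthogonal pairs can be blocked, and there are exponentially many such directions.

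Turning this observation into a threshold requires two further arguments. A system with drift cannot follow a straight shortcut, so we blend whole time windows of a trajectory. A lower bound must also exclude shortcuts through every other point of the convex room, which we do by tracking the median of a convex combination.

**Related Work.** Motion planning with many degrees of freedom is PSPACE-hard [3]. Optimization-based planners use convex decompositions of the free space [4] or semidefinite relaxations for spherical obstacles [5]. The dual avoidance constraints of [1] are bilinear, and the revised version of that paper describes its programs as generally nonconvex. To our knowledge, the inflation needed for a dimension-free horizon under arbitrary convex constraints has not been determined before.

The closest threshold results concern discrete reconfiguration. Its approximate version is PSPACE-hard [6, 7], and Hirahara and Ohsaka [8] found a sharp boundary between PSPACE-hardness and membership in NP for constraint satisfaction problems. Our PSPACE reduction borrows the encoded configurations and proofs of proximity of [6, 7], together with the conflict graph of [9]. Decoding from a strict majority also appears in [8]. Our NP-hardness proof adapts the known inapproximability of quadratic maximization over polytopes [10]. The upper bound uses tube feedback [11] and Rankin's argument for spherical codes [12].

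**Contributions.** With conditioning and margins as defined in Section 2, we prove the following.

▷ The inflation threshold for a dimension-free horizon is $\sqrt2$ for ellipsoids and $3$ for symmetric convex sets. No class of symmetric shapes of unbounded dimension does better than ellipsoids.

▷ Below these thresholds, the single-integrator model of [1] in $\mathbb R^n$, with one obstacle and a suitable polytopic workspace, needs $2^{\Omega(n)}$ steps. For a ball and $O(n^2)$ workspace inequalities, it can need $2^{n^{\Omega(1)}}$ steps.

▷ For a ball and $\gamma\ge\sqrt2$, the worst-case number of straight moves is $\Theta(\min\{n,\gamma^2/(\gamma^2-2)\})$. For ellipsoids and $\sqrt2<\gamma<2$, the dependence of our horizon on the margin is optimal up to a logarithm in the exponent.

▷ For the single integrator with one ellipsoid and suitable constants, the promise problem changes from PSPACE-complete to NP-complete at $\sqrt2$. Thus no constant inflation makes synthesis polynomial in general, unless P = NP.

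**Outline.** Section 2 states the problem. Section 3 constructs short plans above the thresholds, and Section 4 gives the lower bounds below them. Section 5 examines the dependence on the parameters, Section 6 treats computational complexity, and Section 7 concludes.

## 2. Preliminaries

We consider the system

$$x_{k+1}=Ax_k+Bu_k+Cw_k, \tag{1}$$

with a bounded convex state constraint set $X\subset\mathbb R^n$, a convex input set $U$, and a disturbance set $W$ containing $0$. We write $|\cdot|$ for the Euclidean norm.

### 2.1. Reach-Avoid-Stay Tasks

The avoid set is a union of $m$ obstacles,

$$\mathcal A=\bigcup_{l=1}^m\{x:\nu_l(x-a_l)<1\},$$

where each $\nu_l$ is a norm. An obstacle is an ellipsoid if $\nu_l(x)^2=x^\top Q_lx$ with $Q_l\succ0$. As in [1], the target $\mathcal R\subseteq X\setminus\mathcal A$ is robustly invariant under some admissible feedback. A *task* consists of these data and an initial state $x_0$. Its objective is to satisfy $\Diamond\square\mathcal R\wedge\square\neg\mathcal A$ while remaining in $X$.

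Comparing tasks across dimensions requires a common scale.

**Assumption 1 (Conditioning).** The task comes with a norm $\|\cdot\|$, with closed unit ball $\mathbb B$, and a gain $K$ such that

$$\operatorname{diam}X\le\kappa,\qquad \nu_l\le\kappa\|\cdot\|\ \text{ for all } l,\qquad \sum_{i\ge0}\|(A+BK)^i\|\le\kappa.$$

We then call the task *$\kappa$-conditioned*.

Every task with stabilizable $(A,B)$ satisfies this for some $\kappa$. The number of constraints defining $X$ and $U$ is unrestricted.

**Definition 2.** A *safe run* of length $L\ge1$ is a solution $x_0,\dots,x_L$ of (1), for some $u_k\in U$ and $w_k\in W$, that lies in $X\setminus\mathcal A$ and ends in $\mathcal R$. For $\gamma\ge1$ and $\sigma>0$, a *$(\gamma,\sigma)$-route* of length $L\ge1$ is a nominal trajectory $z_0=x_0$, $z_{k+1}=Az_k+Bv_k$, such that, for all $k$ and $l$,

$$z_k+\sigma\mathbb B\subseteq X,\quad v_k+\sigma K\mathbb B\subseteq U,\quad \nu_l(z_k-a_l)\ge\gamma,\quad z_L+\sigma\mathbb B\subseteq\mathcal R.$$

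A route remains a route when $\gamma$ or $\sigma$ is decreased, and every route is a safe run. A lower bound on safe runs applies to every controller and every disturbance realization.

### 2.2. Problem Formulation

The MPC of [1] minimizes a quadratic cost over nominal trajectories subject to

$$v_i\in U,\quad z_i\in X,\quad (z_i+E_i)\cap\mathcal A=\emptyset,\quad z_N\in\mathcal X_{\mathrm f}, \tag{2}$$

where $E_i=\sum_{j<i}A^jCW$ is the open-loop tube and $\mathcal X_{\mathrm f}$ is the terminal set.

**Problem 3.** Fix a class of obstacle shapes. Call $\gamma$ *sufficient* if, for all $\kappa,\sigma,m$, there is an $N$ with the following property: in every dimension, each $\kappa$-conditioned task with $m$ obstacles from the class that has a $(\gamma,\sigma)$-route also has a safe run of length at most $N$. Determine the *threshold*, namely the infimum of the sufficient $\gamma$.

We treat one task at a time. Since the context may remain constant, our lower bounds also apply to context-triggered specifications.

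## 3. Dimension-Free Horizons via Blending

We first recall the standard tube estimate.

**Lemma 4.** Suppose that $p_0=x_0$, that $\|Ap_k+B\bar v_k-p_{k+1}\|\le\eta$, and that $\|Cw_k\|\le\omega$ for all $k$. Under $u_k=\bar v_k+K(x_k-p_k)$, we have $\|x_k-p_k\|\le\kappa(\eta+\omega)$.

*Proof.* The error starts at zero and satisfies $e_{k+1}=(A+BK)e_k+d_k$ with $\|d_k\|\le\eta+\omega$. Apply Assumption 1. ∎

The next lemma is the source of the two constants.

**Lemma 5.** Let $\nu$ be a norm, let $\rho>0$ and $q\ge2$, and let $\nu(y_i)\ge\gamma$ for $i=1,\dots,q$.

1. Suppose that $\nu$ comes from an inner product and that every segment $[y_i,y_j]$, $i<j$, contains a point with $\nu<\rho$. Put $\alpha=1-2\rho^2/\gamma^2$. Then the unit vectors $y_i/\nu(y_i)$ have pairwise inner products less than $-\alpha$, and $(q-1)\alpha<1$.
2. Suppose that $q=3$ and that, for a common $\lambda$, we have $\nu((1-\lambda)y_i+\lambda y_j)<\rho$ for all $i<j$. Then $\gamma<3\rho$.

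*Proof.* 1) Let $e,e'$ be two of the unit vectors, and let $c=\langle e,e'\rangle$. If $c=-1$, then $c<-\alpha$. Otherwise, the given point $p$ of the segment satisfies

$$\gamma(1+c)\le\langle p,e+e'\rangle<\rho\sqrt{2+2c},$$

which again gives $c<-\alpha$. The squared norm of the sum of all $q$ unit vectors is therefore less than $q-q(q-1)\alpha$, so this number is positive.

2) With $p_{ij}=(1-\lambda)y_i+\lambda y_j$, we have $y_2=p_{12}+p_{23}-p_{13}$. ∎

**Theorem 6 (Short Routes).** Consider a $\kappa$-conditioned task with a $(\gamma,\sigma)$-route. Put $\rho=1+\kappa\sigma$ and $T=\lceil2\kappa^2/\sigma\rceil$. Assume one of the following:

1. all obstacles are ellipsoids, $\gamma>\sqrt2\rho$, and $q=\lceil1+\gamma^2/(\gamma^2-2\rho^2)\rceil$;
2. $\gamma\ge3\rho$ and $q=3$.

Then the task has a $(1+\kappa\sigma/2,\sigma/2)$-route of length at most

$$N=T\,(mT)^{mTq}. \tag{3}$$

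If also $\|Cw\|\le\sigma/(2\kappa)$ on $W$, then a time-varying feedback enforces the objective for every disturbance sequence and reaches $\mathcal R$ within $N$ steps.

*Proof.* Let $(z_k,v_k)$ be the given route and $L$ its length. Since $\kappa\ge1$ and $2\sigma\le\operatorname{diam}X\le\kappa$, we have $T\ge4$.

*Blends.* For $0\le i\le j\le L-T$, define

$$p_k=\Big(1-\frac kT\Big)z_{i+k}+\frac kT z_{j+k},\qquad 0\le k\le T.$$

For $k<T$, define $\bar v_k$ from $v_{i+k}$ and $v_{j+k}$ with the same weights. This blend leads from $z_i$ to $z_{j+T}$. By convexity, it keeps the margin $\sigma$ in the state and input constraints. Its defect is

$$\|Ap_k+B\bar v_k-p_{k+1}\|=\frac{\|z_{i+k+1}-z_{j+k+1}\|}{T}\le\frac\kappa T. \tag{4}$$

Call $(i,j)$ *clear* if $\nu_l(p_k-a_l)\ge\rho$ for all $k$ and $l$. Every pair $(i,i)$ is clear.

*Greedy selection.* Set $i_0=0$. While $i_s\le L-T$, let $j_s$ be the largest index for which $(i_s,j_s)$ is clear, and set $i_{s+1}=j_s+T$. Suppose that this produces $M$ blends. For $s<s'<M$, we have $j_s<i_{s'}\le L-T$, so $(i_s,i_{s'})$ is not clear. Color $\{s,s'\}$ by a pair $(k,l)$ at which the clearance fails. Since $k=T$ cannot occur, $mT$ colors suffice.

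By the standard Ramsey bound, every edge coloring of a complete graph on $c^{cq}$ vertices with $c\ge2$ colors has a monochromatic clique of size $q$. Suppose that we had such a clique, of color $(k,l)$. Its vectors $z_{i_s+k}-a_l$ would contradict Lemma 5, with $\lambda=k/T$. Hence $M<(mT)^{mTq}$.

*Correction.* Concatenate the $M$ blends and the remainder of the route, which has fewer than $T$ steps. The result has length at most $N$ and ends at $z_L$. By (4) and Lemma 4, a nominal trajectory tracks it within $\kappa^2/T\le\sigma/2$, with input corrections in $(\sigma/2)K\mathbb B$. This trajectory is the required route.

Finally, track the new route using Lemma 4 with $\eta=0$ and $\omega=\sigma/(2\kappa)$. The error is at most $\sigma/2$, so all constraints hold and the last state lies in $\mathcal R$. Then switch to the invariant feedback of $\mathcal R$. ∎

The new route satisfies (2), with horizon equal to its length, provided that $\mathcal X_{\mathrm f}$ contains its endpoint and $E_i\subseteq(\sigma/2)\mathbb B$ over that horizon.

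For comparison, the weaker condition $\gamma\ge\rho$ gives a route of length at most $(1+2T)^n$. After each step $z_i\to z_{i+1}$, jump to the last state of the route within $\kappa/T$ of $z_{i+1}$. The states from which these jumps start are more than $\kappa/T$ apart, so a volume comparison bounds their number. Lemma 4 again removes the defects. The next section shows that, below the thresholds, exponential growth in $n$ is unavoidable.

## 4. Exponential Horizons below the Thresholds

A *robot task* has one obstacle $\{\nu<1\}$ centered at the origin, and

$$A=B=C=I,\quad K=-I,\quad U=2\sigma\mathbb B,\quad 0\in W\subseteq\sigma\mathbb B,\quad \mathcal R=x_{\mathrm f}+\sigma\mathbb B.$$

Unless stated otherwise, $\|\cdot\|$ is the maximum norm, so the input set is a box, as in the single-integrator example of [1]. The series in Assumption 1 equals $1$, and $u=x_{\mathrm f}-x$ renders $\mathcal R$ robustly invariant.

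### 4.1. Reduction to Polygonal Paths

**Lemma 7.** Consider robot data with $\nu\le\kappa\|\cdot\|$. Let $P$ be a convex set containing $x_0$ and $x_{\mathrm f}$, with $\mathcal R\subseteq X\subseteq P+\sigma\mathbb B$. Suppose that $0<\theta<1<\gamma\le\nu(x_{\mathrm f})$ and

$$\kappa\sigma<\min\{(1-\theta)/4,\ \gamma-1\}. \tag{5}$$

Then $\mathcal R\cap\mathcal A=\emptyset$, and the following hold.

1. Suppose that a polygonal path $\Pi$ from $x_0$ to $x_{\mathrm f}$ lies in $\{\nu\ge\gamma\}$ and satisfies $\Pi+\sigma\mathbb B\subseteq X$. Then there is a $(\gamma,\sigma)$-route, and the objective can be enforced for every disturbance sequence.
2. A safe run of length $L$ yields a path with $L$ segments from $x_0$ to $x_{\mathrm f}$ in $P\cap\{\nu>\theta\}$.

*Proof.* By (5), all points within $\sigma$ of $\{\nu\ge\gamma\}$ lie outside $\mathcal A$. This includes $\mathcal R$.

1) Subdivide $\Pi$ into steps of norm at most $\sigma$ to obtain a route $z_k$. The feedback $u_k=z_{k+1}-x_k$ gives $x_{k+1}=z_{k+1}+w_k$ and $\|u_k\|\le2\sigma$.

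2) Choose $p_k\in P$ within $\sigma$ of $x_k$, with $p_0=x_0$ and $p_L=x_{\mathrm f}$. Since $\|x_{k+1}-x_k\|\le3\sigma$, the segment $[p_k,p_{k+1}]$ lies within $4\sigma$ of $x_k$. On it, $\nu\ge1-4\kappa\sigma>\theta$. ∎

The next lemma shows that blocking midpoints suffices to exclude all shortcuts through a convex hull.

**Lemma 8.** Let $d\ge1$ be an integer, and let $c_0,\dots,c_M$ satisfy

$$\nu\big((c_i+c_j)/2\big)\le\theta\quad\text{whenever }|i-j|>d. \tag{6}$$

Then every polygonal path from $c_0$ to $c_M$ in $\operatorname{conv}\{c_0,\dots,c_M\}\cap\{\nu>\theta\}$ has at least $M/(2d)$ segments.

*Proof.* For a probability vector $\mu$ on $\{0,\dots,M\}$, write

$$c(\mu)=\sum_i\mu_ic_i,\qquad F_\mu(s)=\sum_{i\le s}\mu_i,\qquad \tau_\mu(t)=\min\{s:F_\mu(s)\ge t\}.$$

Every interval of mass greater than $1/2$ contains the median $\tau_\mu(1/2)$. Moreover,

$$c(\mu)=2\int_0^{1/2}\frac{c_{\tau_\mu(t)}+c_{\tau_\mu(t+1/2)}}2\,dt.$$

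Suppose that $\nu(c(\mu))>\theta$. By convexity and (6), there is a $t\in(0,1/2]$ for which $[\tau_\mu(t),\tau_\mu(t+1/2)]$ has diameter at most $d$. This interval has mass greater than $1/2$, because $F_\mu(\tau_\mu(t)-1)<t$.

Now let $[c(\mu),c(\mu')]$ lie in $\{\nu>\theta\}$, and let $s,s'$ be the two medians. We claim that $s'\le s+2d$. Otherwise, $F_\mu(s+d)\ge1/2>F_{\mu'}(s+d)$, so some mixture of $\mu$ and $\mu'$ gives mass exactly $1/2$ to $\{0,\dots,s+d\}$.

This mixture has an interval $J$ of diameter at most $d$ and mass greater than $1/2$. Thus $J$ contains both $s+d$ and $s+d+1$. It also has mass greater than $1/2$ under $\mu$ or $\mu'$, so it contains $s$ or $s'$. In either case its diameter exceeds $d$, a contradiction.

Represent each vertex of the path by a probability vector, using point masses at the endpoints. The median moves from $0$ to $M$ and increases by at most $2d$ per segment. ∎

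### 4.2. Construction of the Tasks

**Theorem 9 (Exponential Horizons).** Let $1<\gamma<3$. There are $\sigma,c>0$ such that, for every sufficiently large $n$, some $5$-conditioned robot task in $\mathbb R^n$ has the following properties:

1. $X$ is a polytope, and the obstacle is the interior of a centrally symmetric polytope;
2. there is a $(\gamma,\sigma)$-route, and the objective can be enforced for every disturbance sequence;
3. every safe run has length at least $2^{cn}$.

If $\gamma<\sqrt2$, the obstacle can instead be a Euclidean ball. Any $W$ with $0\in W\subseteq\sigma\mathbb B$ may be used.

*Proof.* Fix a large integer $b$, depending only on $\gamma$, and put

$$\varepsilon=1/b,\qquad h=\lfloor(n-1)/b\rfloor,\qquad S=\lfloor e^{\varepsilon^2h/4}\rfloor,\qquad M=S-b.$$

By Hoeffding's inequality, two independent uniform vectors in $\{\pm1\}^h$ satisfy $|\xi^\top\xi'|>\varepsilon h$ with probability at most $2e^{-\varepsilon^2h/2}$. A union bound gives $\xi_0,\dots,\xi_{S-1}$ with $|\xi_s^\top\xi_t|\le\varepsilon h$ for all $s\ne t$.

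For $0\le i\le M$, form $y_i\in\{\pm1\}^{bh}$ by placing $\xi_t$ in block $t\bmod b$, for $t=i,\dots,i+b-1$. Consecutive vectors agree outside one block. With $\langle y,y'\rangle=y^\top y'/(bh)$, we have

$$\langle y_i,y_j\rangle\ge-\varepsilon\ \text{ for all }i,j,\qquad \langle y_i,y_j\rangle\le\varepsilon\ \text{ if }|i-j|\ge b. \tag{7}$$

*Case 1: Ellipsoidal avoid set.* Let $\gamma<\sqrt2$. Pad $y_i$ with zeros to obtain $c_i\in\mathbb R^n$, and set

$$\nu(x)=\frac{\beta|x|}{\sqrt{bh}},\qquad \beta=\frac\gamma{\sqrt{1-\varepsilon}},\qquad \theta=\beta\sqrt{\frac{1+\varepsilon}2}.$$

For large $b$, we have $\theta<1$. On $[c_i,c_{i+1}]$, at least $(b-1)h$ coordinates equal $\pm1$, so $\nu\ge\gamma$. By (7), condition (6) holds with $d=2b$. Since $\beta<\sqrt2$ and $n\le2bh$ for large $n$, we have $\nu\le2\|\cdot\|$.

*Case 2: Polyhedral avoid set.* Let $c_i=(y_i,1,0)\in\mathbb R^n$, and write $x=(y,t,x')$ accordingly. Set

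$$f_j(x)=4\langle y_j,y\rangle-t,\qquad \nu(x)=\beta\max\big\{\|x\|,\ \max_j|f_j(x)|\big\},$$

with $\beta=\gamma/(3-8\varepsilon)$ and $\theta=\beta(1+4\varepsilon)$. For large $b$, we have $\theta<1$, and hence $\nu\le5\|\cdot\|$. On $[c_i,c_{i+1}]$, we have $f_i\ge4(1-2\varepsilon)-1$, so $\nu\ge\gamma$.

If $|i-i'|>2b$, every index $j$ is at distance at least $b$ from $i$ or from $i'$. By (7),

$$-1-4\varepsilon\le f_j\big((c_i+c_{i'})/2\big)\le1+2\varepsilon.$$

Thus (6) again holds with $d=2b$.

In both cases, choose $\sigma$ satisfying (5) with $\kappa=5$. Let $P=\operatorname{conv}\{c_i\}$, $X=P+\sigma\mathbb B$, $x_0=c_0$ and $x_{\mathrm f}=c_M$. Then $\operatorname{diam}X\le2+2\sigma\le5$. Lemma 7 gives the route and the controller. By Lemmas 7 and 8, every safe run has length at least $M/(4b)=2^{\Omega(n)}$. ∎

These polytopes may have very many facets. Section 6 gives a version of polynomial size. We can now answer Problem 3.

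**Corollary 10 (Thresholds).** The threshold is $\sqrt2$ for ellipsoids. It is $3$ for centrally symmetric convex sets, and already for cubes. For every class of such sets with members of arbitrarily large dimension, it lies in $[\sqrt2,3]$.

*Proof.* The upper bounds follow from Theorem 6 after decreasing $\sigma$. Theorem 9 gives the lower bounds for ellipsoids and for symmetric convex sets.

For cubes, let $1<\gamma<3$, $\theta=\gamma/3$ and $\nu=\theta\|\cdot\|_\infty$. For $0\le i\le n-2$, let $c_i$ have entry $3$ in coordinates $i+1$ and $i+2$, and entry $-1$ elsewhere. Consecutive points share an entry $3$, so $\nu=\gamma$ on the segment between them. Condition (6) holds with $d=1$. Completing the task as in Theorem 9 gives the lower bound $(n-2)/2$.

For a general class, let $1<\gamma<\sqrt2$ and take $\theta$ from Case 1. Fix $1<\zeta\le\sqrt2$ with $\zeta\theta<1$. By Dvoretzky's theorem [13], for every $n_0$, each normed space $(\mathbb R^n,\nu)$ of sufficiently large dimension has an $n_0$-dimensional subspace with a Euclidean norm $\nu_0$ satisfying $\nu_0\le\nu\le\zeta\nu_0$. Place the points of Case 1 in this subspace, identifying their obstacle norm with $\nu_0$, and use $\|\cdot\|=\nu$. The points have norm at most $2$. Lemmas 7 and 8 apply with $\zeta\theta$ in place of $\theta$, with $\kappa=5$, and with $\sigma$ independent of $n_0$. The resulting lower bound tends to infinity with $n_0$. ∎

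Theorem 9 constrains both the MPC and the certificates of [1].

**Corollary 11.** Consider a task from Theorem 9.

1. If (2) is feasible at $x_0$ with a convex terminal set $\mathcal X_{\mathrm f}\subseteq X\setminus\mathcal A$ that meets $\mathcal R$, then $N\ge2^{cn}-\lceil5/(2\sigma)\rceil$.
2. Let $D\subseteq X\setminus\mathcal A$ contain $x_0$ and be robustly invariant under an admissible feedback. Suppose that, at every state of $D\setminus\mathcal R$, a certificate $r$ is positive and decreases in one step by at least $\delta>0$ with positive probability. Then $r(x_0)/\delta>2^{cn}-1$.

*Proof.* 1) Extend the plan to $\mathcal R$ along a segment in $\mathcal X_{\mathrm f}$. This adds at most $\lceil5/(2\sigma)\rceil$ steps and gives a safe run.

2) At each step, choose a disturbance that gives the decrease. This produces a safe run, which first enters $\mathcal R$ at some time $L\ge2^{cn}$. Then $0<r(x_{L-1})\le r(x_0)-(L-1)\delta$. ∎

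## 5. Dependence on Inflation and Margin

### 5.1. Straight Moves near the Threshold

For the geometric problem of the introduction, the transition can be resolved up to constant factors. Consider convex sets $P\subseteq\mathbb R^n$ and pairs of points joined by a polygonal path in $P\cap\{|x|\ge\gamma\}$. Let $\Lambda(n,\gamma)$ be the worst-case number of segments needed to join such a pair in $P\cap\{|x|\ge1\}$.

**Theorem 12.** Let $\gamma\ge\sqrt2$ and $\alpha=1-2/\gamma^2$. Let $q$ be the largest integer with $q\le n$ and $q\alpha<1$. Then

$$\max\{1,(q-1)/4\}\le\Lambda(n,\gamma)\le2q+1.$$

In particular, $\Lambda(n,\sqrt2)=\Theta(n)$.

*Proof.* Among the connecting paths in $\{|x|\ge1\}$ that use only vertices of the given path, take one, $p_0,\dots,p_L$, with fewest segments. Every segment between two of $p_0,p_2,p_4,\dots$ meets the open unit ball. By Lemma 5 with $\rho=1$, these vectors have pairwise negative inner products, and $\lfloor L/2\rfloor\alpha<1$. At most $n+1$ vectors in $\mathbb R^n$ have pairwise negative inner products [12]. Hence $\lfloor L/2\rfloor\le q$.

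For the lower bound, we may assume $q>5$ and work in $\mathbb R^q$. Let $y(t)$, $1\le t\le q$, interpolate the points $y(i)=e_i-\mathbf 1/q$ linearly. Then $0<|y(t)|\le1$, and $y(t)^\top y(t')=-1/q$ whenever $|t-t'|\ge2$. Since $q\alpha<1$, there is a $\beta>\gamma$ with

$$\theta:=\beta\sqrt{(1-1/q)/2}<1.$$

Put $c_i=\beta\,y(1+i/h)/|y(1+i/h)|$ for $0\le i\le(q-1)h$. For a large integer $h$, the path through these points lies in $\{|x|\ge\gamma\}$. Lemma 8, with $d=2h$, gives the bound $(q-1)/4$ in their convex hull. ∎

### 5.2. Systems with Drift

For fixed $\gamma,\kappa,m$, the bound (3) is $\exp(O(\sigma^{-1}\log\sigma^{-1}))$ as $\sigma\to0$. For $\sqrt2<\gamma<2$, at most the logarithm can be removed.

**Theorem 13.** Let $1<\gamma<2$. There is a $c>0$ such that, for every sufficiently small $\sigma$, some $3$-conditioned task with one ellipsoid has a $(\gamma,\sigma)$-route but no safe run shorter than $e^{c/\sigma}$. Its dimension depends on $\sigma$.

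*Proof.* Choose $0<\varepsilon\le1/20$ with $\gamma(1/2+5\varepsilon)<1$. Let $\sigma\le\min\{\varepsilon/7,(\gamma-1)/3\}$, $\tau=\lfloor\varepsilon/\sigma\rfloor$ and $M=\lfloor e^{\varepsilon^2\tau/4}\rfloor$. There are signs $b_0,\dots,b_M$, extended by $b_i=b_M$ for $i>M$, such that

$$\sum_{t=0}^{\tau-1}b_{i+t}b_{j+t}\le\varepsilon\tau\qquad(0\le i\le M-\tau,\ 0\le j\le M,\ j\ne i). \tag{8}$$

Indeed, the pairs $\{i+t,\min(j+t,M)\}$ are distinct edges of a forest. For random signs, the products are therefore independent uniform signs. Each of the fewer than $M^2$ inequalities fails with probability at most $e^{-\varepsilon^2\tau/2}$.

Work in $\mathbb R^{M+1}$ with the $\ell_1$ norm, basis $e_0,\dots,e_M$ and probability simplex $\Delta$. Set

$$Ae_i=e_{\min(i+1,M)},\quad B=C=I,\quad K=-A,\quad U=W=\sigma\mathbb B,$$

$$X=\Delta+\sigma\mathbb B,\quad x_0=e_0,\quad \mathcal R=e_M+\sigma\mathbb B,\quad \nu(x)^2=\gamma^2\big((b^\top x)^2+\varepsilon^2|x|^2\big),$$

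with the obstacle centered at the origin. These data are $3$-conditioned. The target avoids the obstacle and is invariant under $u=-A(x-e_M)$. Zero input gives the route $e_0,\dots,e_M$.

Suppose that a safe run has length $L<M$. The $k$-th coordinate of $x_k$ starts at $1$, ends at most $\sigma$, and changes by at most $2\sigma$ per step. Let $i$ be the first time at which it is at most $1/2$. Then $2\sigma(L-i)\ge1/2-3\sigma$, so $i+\tau\le L$.

The state $x_i$ is within $\sigma$ of some $p\in\Delta$, and $|p_i-1/2|\le3\sigma$. It is therefore within $7\sigma\le\varepsilon$ of $(e_i+\mu)/2$, for some $\mu\in\Delta$ with $\mu_i=0$. Since $\|A\|=1$, the state $x_{i+t}$ is within $3\varepsilon$ of $A^t(e_i+\mu)/2$ for $t<\tau$. Moreover,

$$\big|b^\top A^t(e_i+\mu)\big|=1+\sum_j\mu_jb_{i+t}b_{j+t}.$$

By (8), this is at most $1+\varepsilon$ for some $t<\tau$. At that time, $|b^\top x_{i+t}|\le1/2+7\varepsilon/2$ and $|x_{i+t}|\le3/2$. Hence $\nu(x_{i+t})\le\gamma(1/2+5\varepsilon)<1$, a contradiction. ∎

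## 6. Limits of Tractable Reformulation

A short plan need not be easy to find. We show that the complexity of synthesis also changes at $\sqrt2$.

**Problem 14.** Fix rational constants $\gamma>1$, $\kappa$ and $\sigma$. The input is a $\kappa$-conditioned robot task with $W=\sigma\mathbb B$, a polytope $X$ given by rational inequalities, an ellipsoid with rational $Q$, and rational $x_0,x_{\mathrm f}$. Distinguish tasks with a $(\gamma,\sigma)$-route from tasks with no safe run, under the promise that one of these holds.

Any sound synthesis method that succeeds whenever such a route exists solves Problem 14. We use three known results.

**(F1) Label cover [14].** For every $\varepsilon>0$, there is a finite alphabet $\Sigma$ for which the following is NP-hard. Given a bipartite graph $(V_1,V_2,E)$ and maps $\varphi_{uv}:\Sigma\to\Sigma$, distinguish whether some labeling satisfies $\varphi_{uv}(a_u)=a_v$ on all edges, or every labeling satisfies at most an $\varepsilon$ fraction of them.

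**(F2) Succinct reachability [6, Proposition 5.3].** Given a circuit $S:\{0,1\}^s\to\{0,1\}^s$ with $S(1^s)=1^s$, it is PSPACE-complete to decide whether the iterates of $0^s$ reach $1^s$.

**(F3) Proofs of proximity [15; see also 6, Theorem 4.7].** For all $\delta,\varepsilon\in(0,1)$, there is a constant $q$ such that a circuit $\Phi$ can be converted in polynomial time into a list of tests. Each test reads at most $q$ bits of an input $y$ and a proof $\pi$. If $\Phi(y)=1$, a proof computable in polynomial time passes all tests. If $(y,\pi)$ passes more than an $\varepsilon$ fraction of the tests, then $y$ is within relative Hamming distance $\delta$ of an accepted input. Here, arbitrary $\varepsilon$ is obtained by a constant number of repetitions.

**Theorem 15 (Complexity).** Let $\gamma>1$ be rational.

1. For all $\kappa,\sigma$, Problem 14 is in PSPACE. If $\gamma>\sqrt2$, it is in NP.
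2. For suitable $\kappa,\sigma$, it is NP-hard.
3. If $\gamma<\sqrt2$, then for suitable $\kappa,\sigma$ it is PSPACE-hard, even for a Euclidean ball. Moreover, for some $c>0$ and infinitely many $n$, there are such tasks with $O(n^2)$ inequalities and a $(\gamma,\sigma)$-route in which every safe run has length at least $2^{n^c}$.

*Proof.* 1) Choose a rational $0<\sigma'\le\sigma$ with $\gamma\ge1+\kappa\sigma'$. A positive instance has a $(1+\kappa\sigma'/2,\sigma'/2)$-route. Round its states after $x_0$ to a grid of mesh $\sigma'/4$. The inputs change by at most $\sigma'/2$, so the result is a safe run with zero disturbance and states of polynomial bit size. Such a run can be guessed one state at a time, and Savitch's theorem gives membership in PSPACE. If $\gamma>\sqrt2$, also require $\gamma>\sqrt2(1+\kappa\sigma')$. By Theorem 6, the run can then be taken of constant length.

2) Apply (F1) with $\varepsilon=1/(8\gamma^2)$. Let

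$$\Delta=\Big\{y\in\mathbb R^{V_1\times\Sigma}:y\ge0,\ \sum_ay_{ua}\le1\text{ for all }u\Big\}.$$

For a uniformly random edge $(u,v)$, define

$$g_{vb}(y)=\mathbb E_{u\mid v}\sum_{a:\varphi_{uv}(a)=b}y_{ua},\qquad \psi(y)=\mathbb E_v\sum_bg_{vb}(y)^2,$$

$$\nu(y,t)^2=\gamma^2\big(t^2+\psi(y)+\varepsilon|y|^2/|V_1|\big).$$

Take $P=\Delta\times[-1,1]$, $X=P+\sigma\mathbb B$, $x_0=(0,-1)$ and $x_{\mathrm f}=(0,1)$. The set $X$ is a product of fixed polytopes, so it has a description of polynomial size. Put $\kappa=3\gamma|\Sigma|$ and $\theta=1/2$, and choose $\sigma$ by (5). Since $\psi(y)\le|\Sigma|^2\|y\|^2$, the task is $\kappa$-conditioned.

If a labeling satisfies all edges, its indicator $y^*$ has $\psi(y^*)=1$. The path through $(0,-1)$, $(y^*,-1)$, $(y^*,1)$ and $(0,1)$ then lies in $\{\nu\ge\gamma\}$, and Lemma 7 gives a route.

In the negative case, consider a vertex $y$ of $\Delta$, which is a partial labeling of $V_1$. For each $v$, the numbers $g_{vb}(y)$ are nonnegative and sum to at most $1$. Hence $\psi(y)\le\mathbb E_v\max_bg_{vb}(y)\le\varepsilon$. By convexity, $\psi\le\varepsilon$ throughout $\Delta$, so $\nu(y,0)^2\le2\varepsilon\gamma^2=\theta^2$. Every connecting path crosses $t=0$, and Lemma 7 excludes a safe run.

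3) Choose a rational $\varepsilon>0$ with $\theta^2:=\gamma^2(1+4\varepsilon)/2<1$. Let $S$ be as in (F2), with $s$ large. Let $H(a)\in\mathbb N\cup\{\infty\}$ be the number of iterations needed to reach $1^s$ from $a$.

*The graph.* Take a polynomial-time constructible linear code $\mathrm{Enc}:\{0,1\}^s\to\{0,1\}^\ell$ with distance greater than $4\delta\ell+1$, for an absolute constant $\delta>0$ [16]. Apply (F3) to a circuit accepting exactly the pairs $(\mathrm{Enc}(a),\mathrm{Enc}(S(a)))$. Let $h$ be the number of tests. By repeating the list, assume that $h\ge\max\{s,2/\varepsilon\}$.

Introduce registers $y^j$ and proofs $\pi^j$ for $j\in\mathbb Z_3$. *Layer* $j$ is a copy of the tests on $(y^j,y^{j+1},\pi^j)$. A vertex of the graph consists of a layer, a test in that layer, and a passing assignment to the bits of that test. Two vertices are adjacent if they give different values to some bit. The number $n$ of vertices satisfies $3h\le n\le3\cdot2^qh$.

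*Decoding.* An independent set $I$ defines a partial assignment and contains at most one vertex per test. Call layer $j$ *heavy* if it contains more than $\varepsilon h$ vertices of $I$. By (F3), in every completion of the assignment, $(y^j,y^{j+1})$ is then within $2\delta\ell$ bits of some pair $(\mathrm{Enc}(a),\mathrm{Enc}(S(a)))$.

Two completions differing in at most one bit give codewords $\mathrm{Enc}(a)$ within distance $4\delta\ell+1$, and hence give the same $a$. Thus $a$ is independent of the completion. We call it the *label* of the layer. It is unchanged when $I$ is enlarged to another independent set. If layers $j$ and $j+1$ are both heavy, their shared register shows that their labels are $a$ and $S(a)$.

If $|I|>3\varepsilon h$, let $\lambda(I)$ be the label of its first heavy layer. Any two distinct layers are consecutive in $\mathbb Z_3$. Therefore, for such independent sets,

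$$I\subseteq I'\ \Longrightarrow\ \lambda(I)\text{ and }\lambda(I')\text{ are equal, or one is the }S\text{-image of the other}. \tag{9}$$

*The task.* Put $\kappa=3\cdot2^q$, and choose a rational $\sigma\le\varepsilon/(12\cdot2^q)$ satisfying (5). Let $\nu(x)=\gamma|x|/\sqrt h$. With $uv$ ranging over the edges, define

$$P=\{p\in[0,1]^n:\ p_u+p_v\le1,\ \ \mathbf 1^\top p\le(1+\varepsilon)h\},$$

$$X=\{x\in[-\sigma,1+\sigma]^n:\ x_u+x_v\le1+2\sigma,\ \ \mathbf 1^\top x\le(1+\varepsilon)h-\sigma n\}.$$

These data are $\kappa$-conditioned. The map $x\mapsto(x-\sigma\mathbf 1)_+$ shows that $X\subseteq P+\sigma\mathbb B$. Since $1+2\sigma n\le\varepsilon h$, we also have $p+\sigma\mathbb B\subseteq X$ for every $p\in P$ with $\mathbf 1^\top p\le h+1$.

Let $I^j(a)$ consist of the $h$ vertices of layer $j$ that agree with $(\mathrm{Enc}(a),\mathrm{Enc}(S(a)))$ and its proof from (F3). Let $x_0$ and $x_{\mathrm f}$ be the indicators of $I^0(0^s)$ and $I^0(1^s)$. The construction takes polynomial time.

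*Completeness.* The union of $I^j(a)$ and $I^{j+1}(S(a))$ is independent. Move between their indicators by alternately raising one coordinate of the second set and lowering one of the first. At least $h$ coordinates always equal $1$, so $\nu\ge\gamma$, and the coordinate sum is at most $h+1$. If $H(0^s)<\infty$, these moves reach $x_{\mathrm f}$, because $S(1^s)=1^s$ lets us continue to layer $0$. Lemma 7 gives a route.

*Soundness.* For $p\in P$, the set $I(p)=\{u:p_u>1/2\}$ is independent, and

$$|p|^2\le\tfrac12\mathbf 1^\top p+\tfrac12|I(p)|.$$

Consequently, $\nu(p)>\theta$ implies $|I(p)|>3\varepsilon h$.

By Lemma 7, a safe run of length $L$ gives a path of $L$ segments in $P\cap\{\nu>\theta\}$. Cut each segment wherever a nonconstant coordinate equals $1/2$. This leaves at most $n+1$ open pieces. On each piece, $I(p)$ is constant and contains its values at both ends. By (9), the label passes from $0^s$ to $1^s$ through at most $2(n+1)L$ forward or backward steps of $S$. Each such step preserves finiteness of $H$ and changes a finite value by at most $1$. Hence

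$$H(0^s)\le2(n+1)L. \tag{10}$$

In particular, there is no safe run if $H(0^s)=\infty$. This proves PSPACE-hardness.

Finally, let $S$ be the binary counter that stops at $1^s$. Then $H(0^s)=2^s-1$ and $s\le n\le s^{O(1)}$, so (10) gives the last claim. ∎

The hard instances have constant input authority, conditioning and margin, and the reductions remain valid for $W=\{0\}$. Eliminating the disturbance by duality therefore does not remove their difficulty, which comes from combining one obstacle with linear state constraints.

## 7. Conclusions

For fixed conditioning, margin and number of obstacles, we determined the inflation that makes a dimension-free RAS horizon possible. The threshold is $\sqrt2$ for ellipsoids and $3$ for centrally symmetric convex sets. Below it, one obstacle can force exponentially long MPC plans and exponentially large normalized certificates. For the single integrator with one ellipsoid, the same constant separates PSPACE-completeness from NP-completeness.

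Problem 3 concerns an infimum, and we have not decided whether the threshold values themselves are sufficient. Our lower bounds also use workspaces that are not boxes. The threshold for a single integrator in a box remains open.
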